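# Graph Coarsening with Graph-Independent Size and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph coarsening contracts connected clusters of nodes into super-nodes. Experiments show that choosing the coarse edge weights freely can greatly improve the spectrum of the result. We prove that this freedom makes coarsening almost as accurate as truncating the eigendecomposition. For every $k$ and $\epsilon$, every weighted graph has a coarse graph with $O(k/\epsilon^2)$ nodes and edges that preserves $\langle x,L^+x\rangle^{1/2}$ for all mean-zero signals $x$, up to a factor $1\pm\epsilon$ and an additive error $O(\epsilon^{-2}\lambda_{k+1}^{-1/2}\log^{5/2}k)\|x\|$. The constants are absolute, and nothing is assumed about the size, weights or geometry of the graph. It follows that low eigenvalues, low-pass filters and the GNNs built from them are preserved. We also show that reweighting and a logarithmic loss are both necessary.

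## 1 Introduction

In this paper, we study how small a coarse graph can be if it must reproduce the long-range behavior of the original graph. For edge sparsification the answer is classical: $O(N/\epsilon^2)$ reweighted edges approximate the Laplacian of any graph on $N$ nodes [3]. Coarsening has no comparable theorem. Its standard guarantees [13] deteriorate as the reduction becomes stronger, and with the usual summed edge weights they must, already on a path.

Cai, Wang and Wang [8], in work that forms Chapter 4 of Cai's thesis [7], proposed to treat the coarse edge weights as free parameters. They measured quality through the doubly-weighted Laplacian, and found that optimized or learned weights align the low spectrum much better than summed weights. They also noted that a given coarse graph cannot realize every spectrum. This leaves the basic question open: *does every graph have a small reweighted coarse graph with the right low frequencies?*

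Li and Schild [12] showed that a reweighted minor with $O(k\log k/\epsilon^2)$ edges can preserve the quadratic form of $L^+$ on a prescribed $k$-dimensional subspace. This bounds the coarse eigenvalues on one side only. Outside the subspace nothing is controlled, and one weakly attached cluster creates a spurious eigenvalue near zero. Ruling this out requires an estimate on all $N$ dimensions from a graph whose size does not depend on $N$.

**Contributions.**

- We prove such an estimate for every weighted graph, with connected clusters and $O(k/\epsilon^2)$ edges (Theorem 1). For fixed $\epsilon$, the error is within a polylogarithmic factor *in $k$* of the error of the first $k$ eigenvectors.
- We deduce two-sided eigenvalue bounds, operator-norm bounds for low-pass filters, and a guarantee for spectral GNNs (Corollary 5).
- We prove a statement about random walks that may be useful elsewhere. At almost no cost in the Schur complement, a spectral bound on absorption can be upgraded to a bound from every starting node (Proposition 3).
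- We show that reweighting and a logarithmic loss cannot be avoided (Section 5).

| Step | Operation | Result |
|---|---|---|
| Proposition 2 | contract $O(k)$ trees into terminals | large Dirichlet eigenvalue |
| Proposition 3 | increase edge weights | short hitting time from every node |
| Proposition 4 | delete, contract and reweight edges | $O(k/\epsilon^2)$ edges, no spurious low modes |

*Table 1: The three steps of the construction.*

## 2 Preliminaries

### 2.1 Notations

Let $G$ be a connected graph on a set $V$ of $N$ nodes, with edge weights $w_e>0$ and node masses $m_v>0$. Write $\nabla_eg$ for the difference of $g$ across $e$, and set
$$\langle f,g\rangle=\sum_v m_vf(v)g(v),\qquad \|g\|^2=\langle g,g\rangle,\qquad \mathcal E_G(g)=\sum_e w_e(\nabla_eg)^2 .$$
The Laplacian $L=\operatorname{Diag}(m)^{-1}(D-W)$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\psi_i$. Unit masses give the combinatorial Laplacian, and degrees give the spectrum of the normalized one.

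For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\log$ has base 2.

### 2.2 Coarse Graph

**Definition.** A *coarse graph* $\widehat G$ of $G$ is obtained by partitioning $V$ into connected clusters. Each cluster becomes a node carrying the total mass of the cluster. Each pair of adjacent clusters receives a weight $\hat w\ge0$ of our choice. The pairs of positive weight are the edges of $\widehat G$, and they must form a connected graph.

Thus $\widehat G$ is a reweighted minor of $G$. For unit masses, its Laplacian $\widehat L$ is similar to the doubly-weighted Laplacian of [7, 8].

The lift $\mathcal U$ copies the value of a super-node to its cluster, and the projection $\mathcal P$ takes mass-weighted averages. We identify functions on $\widehat G$ with their lifts. For $x\perp\mathbf 1$, set
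$$\|x\|_{\widehat G}=\langle x,\mathcal U\widehat L^+\mathcal Px\rangle^{1/2}=\sup\{\langle x,g\rangle:\ g\text{ on }\widehat G,\ \mathcal E_{\widehat G}(g)\le1\}.\tag{1}$$
In particular, $\|x\|_G^2=\langle x,L^+x\rangle$.

### 2.3 Terminals

Let $S$ be a set of $s$ nodes, called *terminals*. A function is *grounded* if it vanishes on $S$.

For $\phi\in\mathbb R^S$, let $H\phi=\sum_{t\in S}\phi_tH_t$ be its harmonic extension. The *Schur complement* is the form $\mathcal S_G(\phi)=\mathcal E_G(H\phi)$. The Green function $\mathcal G$ is the inverse of the non-terminal block of $D-W$, extended by zero to $S$. The *hitting time* is $\max_x\sum_y\mathcal G(x,y)m_y$.

## 3 Coarse Graphs of Size $O(k/\epsilon^2)$

**Theorem 1.** *For every $G$, every $2\le k<N$ and every $0<\epsilon\le1/4$, there is a coarse graph $\widehat G$ with at most $Ck/\epsilon^2$ nodes and edges such that, for all $x\perp\mathbf 1$,*
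$$\Big|\,\|x\|_{\widehat G}-\|x\|_G\Big|\le\epsilon\|x\|_G+\eta\|x\|,\qquad \eta^2=\frac{C\log^5k}{\epsilon^4\lambda_{k+1}}.\tag{2}$$

For comparison, truncating $L^+$ to the first $k$ eigenvectors gives $\eta^2=1/\lambda_{k+1}$. No operator of that rank achieves less than $(1-\epsilon)^2/\lambda_{k+1}$, because its kernel meets the span of $\psi_2,\dots,\psi_{k+1}$.

### 3.1 High-level Overview

We state the three steps here, for $\epsilon\le1/10$, and prove them in Section 8.

The first step creates terminals that control all low frequencies. Single nodes do not suffice, since their capacity may be tiny. We therefore contract trees on which the low-frequency potentials vary little.

**Proposition 2 (creating terminals).** *Let $\omega=c_0\epsilon^2\lambda_{k+1}/\log^2k$, where $c_0$ is a small absolute constant. There is a coarse graph $G_1$ with $1\le s\le Ck$ terminals such that $\|g\|^2\le(3/\omega)\mathcal E_{G_1}(g)$ for all grounded $g$, and*
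$$(1-3\epsilon)\|x\|_G-2\omega^{-1/2}\|x\|\le\|x\|_{G_1}\le\|x\|_G\qquad(x\perp\mathbf 1).$$

A spectral bound still allows the hitting time to grow with $N$, as it does in an expander. The second step removes this dependence. It increases the weights wherever a random walk gains little information about the terminal at which it will end.

**Proposition 3 (shortening the hitting time).** *Let $G_1$ have $s\ge2$ terminals, and suppose that $\|g\|^2\le\tau\mathcal E_{G_1}(g)$ for all grounded $g$. By increasing edge weights one can obtain a graph $G_2$ with $\mathcal S_{G_2}\le(1+\epsilon)\mathcal S_{G_1}$ and hitting time at most $C\tau\epsilon^{-1}\log^3s$.*

The third step removes edges by mean-zero updates of the inverse of the *shifted* Dirichlet operator $L-q$, with $q>0$. These updates keep that operator positive definite, which is what excludes spurious low modes.

**Proposition 4 (removing edges).** *Let $G_2$ have $s\ge2$ terminals, harmonic extension $H$, and hitting time at most $T$. It has a coarse graph $\widehat G$ with at most $Cs/\epsilon^2$ edges in which the terminals stay distinct, $\mathcal S_{\widehat G}\le(1+8\epsilon)\mathcal S_{G_2}$, and*
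$$\mathcal E_{\widehat G}(g)\ge(1-8\epsilon)\mathcal S_{G_2}(\phi)+\frac{c\epsilon}{T}\|g-H\phi\|^2\tag{3}$$
*for every $g$ on $\widehat G$, where $\phi=g|_S$.*

### 3.2 Proof of Theorem 1

Apply Proposition 2 and put $\tau=3/\omega$. If $s=1$, every function is grounded after subtracting a constant. Then (1) gives $\|x\|_{G_1}\le\sqrt\tau\|x\|$, and the one-node coarse graph suffices.

Otherwise apply Propositions 3 and 4, and define
$$|x|_S=\sup\{\langle x,H\phi\rangle:\mathcal S_{G_2}(\phi)\le1\}.$$
Let $\mathcal E_{G_1}(g)\le1$ and $\phi=g|_S$. Then $\mathcal E_{G_1}(H\phi)\le\mathcal S_{G_2}(\phi)\le1+\epsilon$. Since $g-H\phi$ is grounded, its norm is at most $3\sqrt\tau$. Hence
$$|x|_S\le\|x\|_{G_1}\le(1+\epsilon)|x|_S+3\sqrt\tau\|x\|.$$

Next let $\mathcal E_{\widehat G}(g)\le1$. By (3), $\mathcal S_{G_2}(\phi)\le1+C\epsilon$ and $\|g-H\phi\|^2\le CT/\epsilon$. Conversely, every $\phi$ with $\mathcal S_{G_2}(\phi)\le(1+8\epsilon)^{-1}$ has such an extension $g$. Therefore
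$$\Big|\,\|x\|_{\widehat G}-|x|_S\Big|\le C\epsilon|x|_S+C\sqrt{T/\epsilon}\,\|x\|.$$
We have $T/\epsilon\le C\log^5k/(\epsilon^4\lambda_{k+1})$. Combine these estimates with Proposition 2 and divide $\epsilon$ by a constant. The bound on the number of nodes follows because $\widehat G$ is connected. ∎

## 4 Eigenvalues, Filters and Spectral GNN

Let $F_\sigma=\sigma(\sigma+L)^{-1}$ be the low-pass filter at frequency $\sigma$, and define $\widehat F_\sigma$ from $\widehat L$ in the same way. Set $\hat\lambda_i=\infty$ if $\widehat G$ has fewer than $i$ nodes.

**Corollary 5.** *Let $\widehat G$ be as in Theorem 1, and let $0<\sigma\le\epsilon^2/\eta^2$.*

1. *For every $2\le i\le N$, $|\hat\lambda_i^{-1/2}-\lambda_i^{-1/2}|\le\epsilon\lambda_i^{-1/2}+\eta$. In particular, $|\hat\lambda_i-\lambda_i|\le C\epsilon\lambda_i$ whenever $\lambda_i\le\sigma$.*
2. *In operator norm, $\|F_\sigma-\mathcal U\widehat F_\sigma\mathcal P\|\le C\epsilon$.*
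3. *Let $\mathcal N$ be a GNN with $\ell$ layers of the form $X\mapsto\rho(\sum_{j=1}^dF_\sigma^jXW_j)$. Assume that $\sum_j\|W_j\|\le1$ in each layer, and that $\rho$ is entrywise and 1-Lipschitz with $\rho(0)=0$. Then $\|\mathcal N_G(X)-\mathcal U\mathcal N_{\widehat G}(\mathcal PX)\|\le C\epsilon d\ell\|X\|$ for every input $X$.*

*Proof.* Put $K=L^+$ and $\widehat K=\mathcal U\widehat L^+\mathcal P$. The first statement follows from (2) and the Courant–Fischer theorem.

On $\mathbf 1^\perp$, (2) gives
$$(1-2\epsilon)^2(I+\sigma K)\preceq I+\sigma\widehat K\preceq(1+2\epsilon)^2(I+\sigma K).$$
On this space the two filters equal $I-(I+\sigma K)^{-1}$ and $I-(I+\sigma\widehat K)^{-1}$. Both fix constants, so the second statement follows.

Finally, $\mathcal P\mathcal U=I$ and $\rho$ commutes with $\mathcal U$. The lifted coarse network is therefore the original network with $F_\sigma$ replaced by $\mathcal U\widehat F_\sigma\mathcal P$. Each layer is 1-Lipschitz, fixes zero, and changes by at most $C\epsilon d$ times the norm of its input. ∎

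## 5 On the Limitation of Graph Coarsening

### 5.1 Summed Weights Do Not Suffice

Consider the path on $N$ nodes with unit weights and masses, for which $\lambda_2\le\pi^2/N^2$. With summed edge weights, every coarse graph on $n$ nodes is a path with unit edge weights. A mean-zero function on it satisfies $\|g\|^2\le nN\mathcal E_{\widehat G}(g)$. Thus $\hat\lambda_2/\lambda_2\ge N/(\pi^2n)$, and a bounded ratio requires $n\ge cN$.

### 5.2 A Logarithmic Loss Is Necessary

**Proposition 6.** *For infinitely many $k$ there is a graph on which every coarse graph with at most $k^2$ nodes needs $\eta^2\ge c\log k/\lambda_{k+1}$ in the inequality of (2).*

*Proof.* Take the hypercube $\{\pm1\}^d$ with unit weights and masses, and $k=2^{d/4}$. The eigenvalue $2j$ has multiplicity $\binom dj$, so $\lambda_{k+1}\ge cd$.

If a cluster has density $\alpha$ and barycenter $z$, Jensen's inequality gives $\alpha e^{|z|^2}\le\mathbb E_ve^{z\cdot v}\le e^{|z|^2/2}$. Averaging over clusters, the coordinate functions $x_i$ satisfy
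$$\sum_i\|\mathcal U\mathcal Px_i\|^2\le2N\ln k^2=Nd\ln2.$$
Hence, for some $i$, the signal $x=x_i-\mathcal U\mathcal Px_i$ has $\|x\|^2\ge0.3N$. Now $\|x\|_{\widehat G}=0$, whereas
$$\|x\|_G\ge\frac{\langle x,x_i\rangle}{\sqrt{2N}}\ge\sqrt{0.15}\,\|x\|.$$
So $\eta\ge c$. ∎

## 6 Related Work

**Graph coarsening.** Loukas [13] introduced restricted spectral approximation, and Joly and Keriven [10] derived message-passing guarantees from it. These bounds are expressed through the quality of a given partition. Bravo-Hermsdorff and Gunderson [5] preserve $L^+$ in expectation by deletion, contraction and reweighting. Burago, Ivanov and Kurylev [6] approximate the spectrum of a manifold by a graph, with constants depending on the geometry. To our knowledge, no earlier result gives two-sided operator estimates of the form (2) on arbitrary graphs.

**Graph sparsification.** The closest result is that of Li and Schild [12]. Our edge updates are those of [5, 12], applied to a shifted operator. Our matrix potential belongs to the barrier method of [3], in the regularized form of [1]. Babecki, Steinerberger and Thomas [2] preserve low eigenpairs exactly while keeping all nodes.

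**Sources of the techniques.** Raising the Dirichlet eigenvalue with small absorbing sets is the "crushed ice" effect [14]. Lemma 9 uses a dimension count similar to the one behind higher-order Cheeger inequalities [11]. Lemma 10 is modeled on the pairwise potential used for regular branching programs in [4]. Cable systems, the Hardy and Caccioppoli inequalities, and the Doob transform are classical.

## 7 Concluding Remarks

We showed that free edge weights let a coarse graph of size $O(k/\epsilon^2)$ replace the first $k$ eigenvectors, with a loss depending only on $k$ and $\epsilon$. Since the coarse graph is a minor, it also inherits properties such as planarity.

Two questions remain. First, the exponent of $\log k$ in $\eta^2$ lies between 1 and 5. Second, our result is an existence theorem. Proposition 3 uses Brouwer's theorem, and we give neither a fast algorithm nor a local weight-assignment map of the kind learned in [7, 8].

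## 8 Missing Proofs

### 8.1 Two Tools

**Cable system.** Replace each edge $e$ by an interval of length $1/w_e$. Functions on the resulting space are continuous with square-integrable derivative, and $\mathcal E(g)=\int|\nabla g|^2$. Masses stay on the nodes, so $\|g\|$ sees only node values.

Linear interpolation minimizes the energy for given node values and reproduces the discrete energy. The variational problems above are therefore unchanged, and the chain rule becomes available. For vector-valued functions, squared norms and energies are summed over coordinates.

**Lemma 7 (Hardy inequality).** *Let $a$ be positive and locally Lipschitz off $S$. Suppose that a signed measure $\mu$ satisfies $\mathcal E(a,g)\ge\int g\,d\mu$ for all $g\ge0$ vanishing near $S$. Then every $g$ vanishing near $S$ satisfies*
$$\int\frac{g^2}{a}\,d\mu+\frac12\int g^2|\nabla\ln a|^2\le2\mathcal E(g).$$

*Proof.* Test with $g^2/a$, and use $2g\nabla g\cdot\nabla\ln a\le2|\nabla g|^2+\frac12g^2|\nabla\ln a|^2$. ∎

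In our applications the negative part of $\mu$ is finite and sits on nodes. The resulting inequalities then extend to all grounded $g$: apply them to $(|g|-\delta)_+$ and let $\delta\to0$.

**Matrix potential.** For a symmetric $n\times n$ matrix $X$, let $b=\epsilon^3/n$ and
$$\Phi_\epsilon(X)=\min_{z>\lambda_{\max}(X)}\big\{z+b\operatorname{tr}(zI-X)^{-2}\big\}.$$
This function is monotone in $X$. At the minimizer, put
$$Z=zI-X,\qquad Y=2bZ^{-3},\qquad \bar Y=Y+I/n.$$
Then $\operatorname{tr}Y=1$ and $Z^{-1}=\epsilon^{-1}(nY/2)^{1/3}\preceq n\bar Y/\epsilon$.

**Lemma 8.** *We have $0\le\Phi_\epsilon(X)-\lambda_{\max}(X)\le2\epsilon$ and $\langle Y,X\rangle\ge\Phi_\epsilon(X)-3\epsilon$. If $A$ is symmetric and $\|Z^{-1/2}AZ^{-1/2}\|\le1/2$, then*
$$\Phi_\epsilon(X+A)\le\Phi_\epsilon(X)+\langle Y,A\rangle+4\|Z^{-1/2}AY^{1/2}\|_F^2.\tag{4}$$
*For $P\succeq0$,*
$$\|Z^{-1/2}PZ^{-1/2}\|\le\frac n\epsilon\langle\bar Y,P\rangle,\qquad \|Z^{-1/2}PY^{1/2}\|_F^2\le\frac n\epsilon\langle\bar Y,P\rangle\langle Y,P\rangle.\tag{5}$$

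*Proof.* The choice $z=\lambda_{\max}+\epsilon$ gives the first claim. The second follows from $\langle Y,X\rangle=\Phi_\epsilon(X)-3b\operatorname{tr}Z^{-2}$ and Hölder's inequality.

For (4), put $E=Z^{-1/2}AZ^{-1/2}$ and $E'=E(I-E)^{-1}$. Then
$$(Z-A)^{-1}=Z^{-1}+Z^{-1/2}E'Z^{-1/2},\qquad E'\preceq E+2E^2,\qquad E'^2\preceq4E^2.$$
Since $\operatorname{tr}(Z^{-1}E'Z^{-1}E')\le\operatorname{tr}(Z^{-2}E'^2)$, we get
$$\operatorname{tr}(Z-A)^{-2}\le\operatorname{tr}Z^{-2}+2\operatorname{tr}(Z^{-3}A)+8\operatorname{tr}(Z^{-2}E^2).$$
Keeping the same $z$ gives (4). Both parts of (5) follow from $\|P^{1/2}Z^{-1}P^{1/2}\|\le\langle Z^{-1},P\rangle$. ∎

In particular, if $P\succeq0$ and $\langle\bar Y,P\rangle\le\epsilon/(8n)$, then
$$\Phi_\epsilon(X\pm P)\le\Phi_\epsilon(X)\pm\langle Y,P\rangle+\tfrac12\langle Y,P\rangle.\tag{6}$$

### 8.2 Proof of Proposition 2

Write $\lambda=\lambda_{k+1}$, and let $\Pi$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_k$. In this subsection we only contract edges and increase weights. Every graph that occurs therefore satisfies
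$$\|g-\Pi g\|^2\le\mathcal E(g)/\lambda.\tag{7}$$

**Lemma 9 (a heavy tree with small oscillation).** *Assume (7). Let $u\ge0$ and $f$ be Lipschitz functions on the cables, with $f$ vector-valued. Suppose that $\|u\|=1$, $\mathcal E(f)\le2$, and $\mathcal E(u)\le c\lambda$ for a sufficiently small $c$. Then there are a tree $\Omega$ in the graph and a number $\alpha>0$ such that, on the cables of $\Omega$,*
$$u\ge\alpha,\qquad \alpha^2m(\Omega)\ge c/k,\qquad \operatorname{diam}f(\Omega)\le C\alpha\lambda^{-1/2}\log k.$$

*Proof.* Let $\pi=u^2m$, a probability measure on the nodes.

*A dimension count.* Let $\Theta$ be a Hilbert-valued function with $|\Theta|\le u$ and $\mathcal E(\Theta)\le\lambda/25$. Assume that its kernel $\Gamma(x,y)=\Theta(x)\cdot\Theta(y)$ is nonnegative. Let $A$ be a set of nodes on which $u>0$ and
$$\sum_y\Gamma(x,y)u(y)m_y\le\frac{u(x)}{25k}\qquad(x\in A).$$
By the Schur test, $\Gamma$ has norm at most $1/(25k)$ on $A$. Thus $\|\Pi(1_A\Theta)\|^2\le1/25$, and (7) gives
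$$\|1_A\Theta\|^2=\langle\Pi(1_A\Theta),\Theta\rangle+\langle1_A\Theta,\Theta-\Pi\Theta\rangle\le\tfrac25.\tag{8}$$

We apply this to two functions. For $j\in\mathbb Z$, let $\zeta_j=u\cos(\frac{\pi}{2}(\log u-j))$ where $|\log u-j|<1$, and $\zeta_j=0$ elsewhere; inside the cosine, $\pi$ is the usual constant. Then $\sum_j\zeta_j^2=u^2$. We keep only the finitely many $\zeta_j$ that are nonzero at some node. Let $\sigma=C/\sqrt\lambda$ with $C$ large.

*Most nodes lie in heavy balls.* Let $\Xi$ be the Gaussian feature map, so that $\Xi(y)\cdot\Xi(y')=e^{-|y-y'|^2}$. It is $\sqrt2$-Lipschitz. The function $\Theta=\bigoplus_j\zeta_j\,\Xi(f/(\sigma2^j))$ has
$$\mathcal E(\Theta)\le C\big(\mathcal E(u)+\mathcal E(f)/\sigma^2\big)\le\lambda/25,\tag{9}$$
and its kernel is at most $u(x)u(y)\exp\big(-|f(x)-f(y)|^2/(4\sigma^2u(x)^2)\big)$. Put
$$B(x)=\big\{y:|f(y)-f(x)|\le2\sigma u(x)\sqrt{\ln(50k)}\big\}.$$
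By (8), the set $A=\{x:u(x)>0,\ \pi(B(x))\le1/(50k)\}$ has $\pi(A)\le2/5$.

*Some connected piece is heavy.* Put $\delta=(50k)^{-5}$. Define a vector $b_j(x)$, indexed by the nodes $z$, by
$$b_j(x)_z=\sqrt{\pi_z}\,\big(e^{-|f(x)-f(z)|/(\sigma2^j)}-\delta\big)_+ ,$$
and let $\Theta'=\bigoplus_j\zeta_jb_j/\max(|b_j|,\delta)$. Since $|\nabla b_j|\le(|b_j|+\delta)|\nabla f|/(\sigma2^j)$, the bound (9) also holds for $\Theta'$.

If a node $x\notin A$ has $\zeta_j(x)\ne0$, the coordinates $z\in B(x)$ give
$$|b_j(x)|\ge\big((50k)^{-4}-\delta\big)(50k)^{-1/2}\ge\delta.$$
So $|\Theta'|=u$ at the nodes outside $A$, and $\|\Theta'\|^2\ge3/5$.

Now split each coordinate of $\Theta'$ into separate coordinates, one for each component of its positivity set that contains a node. This preserves the norms at nodes and does not increase the energy. Let $\Omega(x)$ be the union of the components containing $x$. The new kernel is at most $u(x)u(y)1_{y\in\Omega(x)}$, so (8) forces $\pi(\Omega(x))>1/(25k)$ for some node $x$.

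The set $\Omega(x)$ is connected. On it, $u(x)/4\le u\le4u(x)$ and $|f-f(x)|\le4\sigma u(x)\ln(1/\delta)$. Take $\alpha=u(x)/4$, and let $\Omega$ be a tree inside $\Omega(x)$ that spans its nodes. ∎

**Two matrices.** We start from $G$ and $S=\emptyset$, and add one terminal per step. Write $\mathcal E_\omega(g)=\mathcal E(g)+\omega\|g\|^2$ on the current graph. For a signal $x$ on $V$, let $Rx$ be the grounded function with
$$\mathcal E_\omega(Rx,g)=\omega\langle x,g\rangle\quad\text{for all grounded }g.$$
Then $0\preceq R\preceq\omega(L+\omega)^{-1}$. Let $K$ be the lifted pseudoinverse of the current Laplacian. We track
$$X_1=\big(\langle\psi_i,R\psi_j\rangle\big)_{i,j\le k},\qquad X_2=I-\big(\sqrt{\lambda_i\lambda_j}\,\langle\psi_i,K\psi_j\rangle\big)_{0<\lambda_i,\lambda_j\le\omega}.$$
The matrix $X_2$ has dimension less than $k$ and starts at zero. If it is empty, take $b=f=0$ below.

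Each step decreases $X_1$ by some $\Delta_1\succeq0$ and increases $X_2$ by some $\Delta_2\succeq0$. We continue while $\Phi_{1/12}(X_1)>1/2$. Let $Y_1$ and $\bar Y_2$ be the matrices of Section 8.1 for $\Phi_{1/12}(X_1)$ and $\Phi_\epsilon(X_2)$. We will find a step with
$$\langle Y_1,\Delta_1\rangle\ge c_1/k,\qquad \langle\bar Y_2,\Delta_2\rangle\le C\sqrt{c_0}\,\epsilon/k,\tag{11}$$
where $c_1$ and $C$ do not depend on $c_0$.

**Locating the terminal.** Define the vector-valued functions
$$U=R\big(Y_1^{1/2}(\psi_i)_i\big),\qquad b=\bar Y_2^{1/2}(\sqrt{\lambda_i}\psi_i)_i,\qquad f=Kb,$$
and put $u=|U|$. Lemma 8 gives $\langle Y_1,X_1\rangle\ge1/4$. Hence $1/4\le\|u\|\le1$ and $\mathcal E_\omega(u)\le\omega$.

Also $\mathcal E(f)\le2$ and $\|b\|^2\le2\omega$, so the measure $\nu=|\nabla f|^2dx+\omega^{-1}|b|^2m$ has mass at most 4. Let $v\ge0$ be the grounded solution of $\mathcal E_\omega(v,g)=\omega\int g\,d\nu$. Then $\langle v,\mathbf 1\rangle=\int R\mathbf 1\,d\nu\le4$.

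Put $\bar v=v+1/m(V)$. Lemma 7 with $a=\bar v$ and $\mu=-\omega\bar vm$ gives $\int u^2|\nabla\ln\bar v|^2\le4\omega$. Define
$$\tilde u=u\min\Big\{1,\Big(2-\frac{\bar v}{160u^2}\Big)_+\Big\},$$
with $\tilde u=0$ where $u=0$. Then $\|\tilde u\|^2\ge\frac1{16}-\frac5{160}=\frac1{32}$. Moreover $|\nabla\tilde u|\le C(|\nabla u|+u|\nabla\ln\bar v|)$, so $\mathcal E(\tilde u)\le C\omega$.

Lemma 9, applied to $\tilde u/\|\tilde u\|$, gives a tree $\Omega$ and $\alpha>0$ such that, on $\Omega$,
$$u\ge\alpha,\quad v\le320u^2,\quad \alpha^2m(\Omega)\ge c_1/k,\quad \rho:=\operatorname{diam}f(\Omega)\le C\alpha\lambda^{-1/2}\log k.\tag{12}$$
In particular, $\Omega$ avoids the existing terminals.

**Growing the terminal.** Grow a connected set $B$ continuously from a node $o$ of $\Omega$ to all of $\Omega$, one edge at a time. Collapsing $B$ to a point contracts its complete edges and increases the weight of at most one further edge. We declare this point a terminal.

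The new function $U'$ is the $\mathcal E_\omega$-orthogonal projection of $U$ onto the grounded functions vanishing on $B$. Therefore
$$\gamma:=\langle Y_1,\Delta_1\rangle=\mathcal E_\omega(U-U')/\omega.$$
This quantity varies continuously with $B$. At $B=\Omega$ it is at least $\alpha^2m(\Omega)\ge c_1/k$. If $\gamma\ge c_1/k$ already at $B=\{o\}$, use that set, for which $\Delta_2=0$. Otherwise stop when $\gamma=c_1/k$.

**The cost of the step.** Let $\chi$ minimize $\mathcal E_\omega$ among grounded functions equal to 1 on $B$, and put $\kappa=\mathcal E_\omega(\chi)$. Then $0\le\chi\le1$, and $\mathcal E_\omega(\chi,g)=\int g\,d\mu$ for grounded $g$, where $\mu$ is a nonnegative measure on $B$ of mass $\kappa$.

Lemma 7, applied to $\chi+\delta$ with $\delta\to0$, gives $\int g^2d\mu\le2\mathcal E_\omega(g)$ for grounded $g$. Taking $g=U-U'$ gives $\int u^2d\mu\le2\omega\gamma$. By (12),
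$$\rho^2\kappa\le Cc_0\epsilon^2\gamma,\qquad \int\chi\,d\nu=\frac1\omega\int v\,d\mu\le640\gamma.\tag{13}$$

By orthogonal projection again, $\langle\bar Y_2,\Delta_2\rangle$ is the least energy of a function $g$ such that $f-g$ is constant on $B$. Take $g=\chi p$, where $p$ is the nearest-point projection of $f-f(o)$ onto the ball of radius $\rho$. We have $|\nabla p|^2\le\nabla f\cdot\nabla p$ and $\mathcal E(f,\cdot)=\langle b,\cdot\rangle$. Hence
$$\int\chi^2|\nabla p|^2\le\langle b,\chi^2p\rangle+2\rho\int\chi|\nabla\chi||\nabla f|\le3\rho\sqrt\kappa\Big(\int\chi\,d\nu\Big)^{1/2}.$$
Together with (13), this gives
$$\mathcal E(\chi p)\le2\rho^2\kappa+2\int\chi^2|\nabla p|^2\le C\sqrt{c_0}\,\epsilon\gamma,$$
which proves (11).

**Counting the steps.** Since $0\le\operatorname{tr}X_1\le k$, at most $k$ steps have $\operatorname{tr}\Delta_1>1$. In every other step, $\langle\bar Y_1,\Delta_1\rangle\le C\langle Y_1,\Delta_1\rangle$. Apply (6) to $t\Delta_1$, with the largest $t\le1$ that it permits. By monotonicity, such a step decreases $\Phi_{1/12}(X_1)$ by at least $c/k$. This potential starts at no more than $7/6$ and never increases, so there are at most $Ck$ steps.

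For small $c_0$, (6) and (11) now give $\Phi_\epsilon(X_2)\le3\epsilon$ at the end. Write $x=x_0+x_1$, where $x_0$ contains the frequencies up to $\omega$. Then
$$\|x_0\|_{G_1}\ge(1-3\epsilon)\|x_0\|_G,\qquad \|x_1\|_{G_1}\le\|x_1\|_G\le\omega^{-1/2}\|x\|.$$
This gives the stated lower bound on $\|x\|_{G_1}$. The upper bound follows from (1).

Finally, the compressions of $R\succeq0$ to the range and kernel of $\Pi$ have norms at most $1/2$ and $\omega/\lambda\le1/4$. So $\|R\|\le3/4$, which means that $\omega\|g\|^2\le3\mathcal E(g)$ for grounded $g$. In particular $S\ne\emptyset$. ∎

### 8.3 Proof of Proposition 3

Let $w$ be the weights of $G_1$ and $n$ its number of nodes. Put
$$\gamma=\frac1{2\log s},\qquad \kappa=\frac1{2\tau},\qquad \epsilon_0=\frac{\epsilon\gamma^3}{60}.$$

**The fixed point.** Take trial weights $w'_e\in[w_e,nw_e]$ and numbers $\theta_v\in[1,n]$. Cables, energies and harmonic functions in this subsection refer to $w'$. Define
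$$A=\sum_{t\in S}H_t^{1-\gamma},\qquad \mathcal I=\sum_{t:H_t>0}H_t^{-1-\gamma}|\nabla H_t|^2 .$$
These are an entropy of the harmonic measure and its rate of decrease along the walk. We have $1\le A\le s^\gamma\le2$, and $A=1$ on $S$.

If $H_t$ vanishes at a non-terminal node, it vanishes on all adjacent cables. So $A$ is locally Lipschitz off $S$, and harmonicity gives $\mathcal E(A,g)=\gamma(1-\gamma)\int\mathcal Ig$ for $g$ vanishing near $S$.

Let $y$ be the grounded function, linear on edges, that solves
$$\mathcal E(y,g)=\kappa\sum_v\theta_vm_v(A-y)(v)g(v)\quad\text{for all grounded }g.$$
Put $a=A-y$. Then $a=1$ on $S$, and for $g$ vanishing near $S$,
$$\mathcal E(a,g)=\gamma(1-\gamma)\int\mathcal Ig-\kappa\sum_v\theta_vm_va(v)g(v).\tag{14}$$
By the maximum principle $a>0$, and hence $y\le2$.

Define $\theta=\min\{n,\max\{1,\epsilon_0/a\}\}$ on the cables. Replace $\theta_v$ by $\theta(v)$, and replace $w'_e$ by $w_e$ times the average of $\theta$ over $e$. This is a continuous map from a box to itself, so it has a fixed point by Brouwer's theorem. Let $G_2$ have the weights $w'$ of a fixed point.

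**Two weighted inequalities.** At the fixed point, $\int_e\theta=1/w_e$. Cauchy–Schwarz on each cable gives $\mathcal E_{G_1}(g)\le\int|\nabla g|^2/\theta$, where the left side uses the node values of $g$.

Let $g$ vanish near $S$. Apply the hypothesis to $\sqrt\theta\,g$, and use $|\nabla\ln\theta|\le|\nabla\ln a|$. This gives
$$\kappa\sum_v\theta_vm_vg(v)^2\le\mathcal E(g)+\frac14\int g^2|\nabla\ln a|^2.$$
Lemma 7 and (14) give
$$\gamma(1-\gamma)\int\frac{g^2\mathcal I}a+\frac12\int g^2|\nabla\ln a|^2\le2\mathcal E(g)+\kappa\sum_v\theta_vm_vg(v)^2.$$
Combining the two and passing to the limit, every grounded $g$ satisfies
$$\int\frac{g^2\mathcal I}a\le\frac6\gamma\mathcal E(g),\qquad \sum_v\theta_vm_vg(v)^2\le8\tau\mathcal E(g).\tag{15}$$

**The hitting time.** For every node $x$,
$$2\ge y(x)=\kappa\sum_z\mathcal G(x,z)m_z\theta_za(z).$$
Nodes with $\theta_z<n$ have $\theta_za(z)\ge\epsilon_0$. Together they contribute at most $4\tau/\epsilon_0$ to $\sum_z\mathcal G(x,z)m_z$.

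If $\theta_z=n$, apply the second part of (15) to $g=\mathcal G(\cdot,z)$. This gives $m_z\mathcal G(x,z)\le m_z\mathcal G(z,z)\le8\tau/n$. The hitting time is therefore at most $4\tau/\epsilon_0+8\tau$, as claimed.

**The Schur complement.** Fix $\phi$ and let $u=H\phi$. The functions $g_t=H_t^{(1+\gamma)/2}(u-\phi_t)$ are grounded and have finite energy. Since $\sum_tH_t=1$, we have $\nabla u=\sum_t(\phi_t-u)\nabla H_t$. By Cauchy–Schwarz,
$$|\nabla u|^2\le\mathcal I\sum_tg_t^2.$$

Test the harmonicity of $H_t$ with $H_t^\gamma(u-\phi_t)^2$, which is grounded and absolutely continuous. Another use of Cauchy–Schwarz gives
$$\int H_t^{\gamma-1}|\nabla H_t|^2(u-\phi_t)^2\le\frac4{\gamma^2}\int H_t^{1+\gamma}|\nabla u|^2.$$
It follows that $\sum_t\mathcal E(g_t)\le10\gamma^{-2}\mathcal E(u)$. By (15), $\int|\nabla u|^2/a\le60\gamma^{-3}\mathcal E(u)$. Since $\theta\le1+\epsilon_0/a$,
$$\sum_e\frac{w_e'^2}{w_e}(\nabla_eu)^2=\int\theta|\nabla u|^2\le(1+\epsilon)\mathcal S_{G_2}(\phi).$$

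Let $u_1$ be the harmonic extension of $\phi$ in $G_1$. Then
$$\mathcal S_{G_2}(\phi)=\sum_ew'_e\nabla_eu\,\nabla_eu_1\le\big((1+\epsilon)\mathcal S_{G_2}(\phi)\,\mathcal S_{G_1}(\phi)\big)^{1/2},$$
which finishes the proof. ∎

### 8.4 Proof of Proposition 4

#### 8.4.1 Two forms that enclose the Schur complement

A *state* consists of a reweighted minor $\widehat G$ of $G_2$ with distinct terminals, and a number $q>0$ such that
$$Q(g)=\mathcal E_{\widehat G}(g)-q\|g\|^2$$
is positive definite on grounded functions. We keep parallel edges separate and discard loops. Below, $w$ and $m$ are the weights and masses of $\widehat G$, while $H$ always refers to $G_2$.

Let $\mathcal G_q$ be the inverse of the non-terminal block of $Q$. It is entrywise nonnegative, because that block is positive definite with nonpositive off-diagonal entries. Let $U_\phi$ minimize $Q$ among extensions of $\phi$, and put
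$$h=U_{\mathbf 1}=\mathbf 1+q\,\mathcal G_qm\ge1.$$
The Doob transform has weights $\tilde w_{xy}=w_{xy}h(x)h(y)$ and energy $\widetilde{\mathcal E}$. Expanding edge by edge gives $Q(hg)=\widetilde{\mathcal E}(g)+Q(h,hg^2)$, and the last term depends only on $g|_S$. So the Doob transform has Green function $\widetilde{\mathcal G}(x,y)=\mathcal G_q(x,y)/(h(x)h(y))$ and Schur complement
$$\Lambda(\phi)=Q(U_\phi)-Q(U_{\mathbf 1},U_{\phi^2}).\tag{16}$$

We also define
$$B(\phi)=\min_{g|_S=\phi}\big\{\mathcal E_{\widehat G}(g)-q\|g-H\phi\|^2\big\},$$
and denote the minimizer by $b_\phi$. Then $B\le\mathcal S_{\widehat G}\le\Lambda$.

These forms are invariant under adding constants to $\phi$. We regard them as $(s-1)\times(s-1)$ matrices in a basis where $\mathcal S_{G_2}=I$. It suffices to reach a state with few edges in which
$$\Lambda\preceq(1+8\epsilon)I,\qquad B\succeq(1-8\epsilon)I,\qquad q\ge c\epsilon/T.\tag{17}$$
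Indeed, (17) gives both inequalities of Proposition 4, and (3) implies that $\widehat G$ is connected.

Let $g_\phi=U_\phi/h$ be the harmonic extension in the Doob transform. Define the positive semidefinite forms $\nu_e(\phi)=\tilde w_e(\nabla_eg_\phi)^2$ and $\nu_y=\sum_{e\ni y}\nu_e$. Also put
$$J(y,e)=\frac{\partial\ln h(y)}{\partial\ln w_e},\qquad r(y)=q\,\partial_q\ln h(y)=\sum_z\widetilde{\mathcal G}(y,z)\,qm_zh(z)^2.$$
Differentiating the minimum of $\widetilde{\mathcal E}$ gives
$$\frac{\partial\Lambda}{\partial\ln w_e}=\nu_e+\sum_yJ(y,e)\nu_y,\qquad q\,\partial_q\Lambda=\sum_yr(y)\nu_y.\tag{18}$$

#### 8.4.2 The influence of one edge

A bound on $\sum_eJ(y,e)^2$ would allow a constant error each time the number of edges halves. To make the errors summable, we need an exponent below 2.

**Lemma 10.** *Consider a graph in which every node is connected to a terminal. Let $i_e$ be the absolute current on $e$ in the unit electrical flow from a non-terminal $y$ to $S$. If $g\ge0$ is superharmonic off $S$, then*
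$$\sum_ei_e^2|\nabla_eg|\le g(y).$$

*Proof.* Extend $g$ and $\mathcal G(\cdot,y)$ linearly to the cables. For a generic level $0<t<\mathcal G(y,y)$, consider the edges that cross $\{\mathcal G(\cdot,y)=t\}$. Their currents $p_1,p_2,\dots$ sum to 1; in particular $i_e\le1$. Let $g_1(t)\le g_2(t)\le\dots$ be the values of $g$ at the crossing points. Then $p_jg_j'$ is the current of $g$ that leaves $\{\mathcal G(\cdot,y)>t\}$ through the $j$th point.

For every constant $\beta$, the function $\min(g,\beta)$ is superharmonic on this set, so its total outflow is nonnegative. Hence all partial sums $s_j=\sum_{i\le j}p_ig_i'$ are nonnegative. This includes tied values: outside finitely many levels they have equal derivatives, so the partial sums within a tie are monotone.

The function $F(t)=\sum_{i,j}p_ip_j\min(g_i,g_j)$ therefore satisfies
$$F'=\sum_jp_j(s_{j-1}+s_j)\ge\sum_jp_j|s_j-s_{j-1}|=\sum_jp_j^2|g_j'|.$$
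It is nonnegative and piecewise linear. It is continuous because current is conserved at nodes, and it tends to $g(y)$ at the top level. Integrating over $t$ proves the lemma. ∎

**Lemma 11.** *One can write $J=J_1+J_2$, with $|J_1|\le1$ and $J_2\le0$, so that for every $y$,*
$$\sum_e|J_1(y,e)|^{3/2}\le2r(y),\qquad \sum_e|J_2(y,e)|\le2r(y).$$

*Proof.* Everything vanishes if $y$ is a terminal. Otherwise put $\Gamma=\widetilde{\mathcal G}(\cdot,y)$. Differentiating the equation for $h$ gives $J(y,e)=-w_e\nabla_eh\,\nabla_e(h\Gamma)$.

Label the endpoints of $e$ by $\pm$ so that $h_+\ge h_-$, and let $\nabla_e$ be the value at $+$ minus the value at $-$. Put $d_e=1-h_-/h_+$ and $i_e=|\tilde w_e\nabla_e\Gamma|$. The product rule gives $J=J_1+J_2$ with
$$J_1=-d_e\tilde w_e\nabla_e\Gamma,\qquad J_2=-w_eh_+^2\Gamma_+d_e^2.$$

Let $\varphi(t)=1-t+t\ln t\ge0$. At each non-terminal $z$, the equation for $h$ implies
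$$\sum_{z'}\tilde w_{zz'}\big(\ln h(z)-\ln h(z')\big)=qm_zh(z)^2-E(z),\tag{19}$$
where
$$E(z)=\sum_{z'}w_{zz'}h(z)^2\varphi\big(h(z')/h(z)\big).$$
Since $\ln h$ is grounded and nonnegative,
$$\sum_z\Gamma(z)E(z)=r(y)-\ln h(y)\le r(y).$$
We have $\varphi(t)\ge(1-t)^2/2$ for $t\le1$, and $\varphi(t)/t\ge(1-1/t)^2/2$ for $t\ge1$. Therefore
$$\sum_e\big(w_eh_+^2\Gamma_++\tilde w_e\Gamma_-\big)d_e^2\le2r(y).$$
This proves the bound on $J_2$. It also gives $\sum_ei_ed_e^2\le2r(y)$.

By (19), $\ln h=\sum_z(qm_zh(z)^2-E(z))\,\widetilde{\mathcal G}(\cdot,z)$. Apply Lemma 10 to each of these Green functions, and use $d_e\le|\nabla_e\ln h|$. This gives $\sum_ei_e^2d_e\le2r(y)$. Since $|J_1|=i_ed_e$, Cauchy–Schwarz finishes the proof. ∎

#### 8.4.3 Edge updates

Put $X=(\Lambda-I)\oplus(I-B)$ and $n=2(s-1)$. For an edge $e$, let $\delta_e$ be its incidence vector restricted to the non-terminals, and let $p=w_e\delta_e^T\mathcal G_q\delta_e$.

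Replace $w_e$ by $(1+\alpha)w_e$, where $\alpha\ge-1$ and $1+\alpha p>0$. By the Sherman–Morrison formula, the result is again a state. With $\xi=\alpha/(1+\alpha p)$, the form $B(\phi)$ changes by $\xi w_e(\nabla_eb_\phi)^2$, and $Q(U_\phi,U_{\phi'})$ changes by $\xi w_e\nabla_eU_\phi\nabla_eU_{\phi'}$. Contraction is the limiting case $\xi=1/p$. By (16), the exact update is
$$X\longmapsto X+\xi A_e,\qquad A_e=\partial X/\partial\ln w_e.$$

We allow two outcomes.

- If $p\le1/2$, either delete $e$, so that $\xi=-1/(1-p)$, or reweight it with $\xi=1$.
- If $p>1/2$, either contract $e$, so that $\xi=1/p$, or reweight it with $\xi=-1$.

In both cases, choose the probabilities so that $\mathbb E\xi=0$. Then $|\xi|\le2$, and $e$ disappears with probability at least $1/3$. An edge between two terminals has $p=0$, so terminals are never merged.

#### 8.4.4 Controlling error

Let $q_0=\epsilon/T$. For states with $q\le q_0$, define
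$$\Psi=\Phi_\epsilon(X)+\frac1n\operatorname{tr}X+\epsilon\ln\frac{q_0}q.$$
All three terms are nonnegative, because $B\preceq\Lambda$. Hence $\Psi\le8\epsilon$ implies (17).

We start from $(G_2,q_0)$. The hitting-time bound shows that this is a state and, by a Neumann series, that $h\le1/(1-\epsilon)$. So $\Lambda\preceq(1+3\epsilon)I$. Also $B=I$, since $\mathcal E_{G_2}(g)=\mathcal S_{G_2}(\phi)+\mathcal E_{G_2}(g-H\phi)$. Thus initially $\Psi\le7\epsilon$.

Suppose that the current state has $\Psi\le8\epsilon$ and $M>M_*=\lceil C_*n/\epsilon^2\rceil$ edges, where $C_*$ is a large constant.

**Adjusting the shift.** First replace $q$ by a minimizer of $\Psi$ over $(0,q]$. One exists because $\Psi\to\infty$ as $q\to0$. A further decrease of $q$ cannot help, so
$$\langle\bar Y,q\,\partial_qX\rangle\le\epsilon.\tag{20}$$
Both blocks of $q\,\partial_qX$ are positive semidefinite. The first is given by (18), and the second is the form $q\|b_\phi-H\phi\|^2$.

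**Choosing the edge.** By (18) and Lemma 11, $A_e=P_e^+-P_e^-+N_e$, where
$$P_e^+=\nu_e\oplus0,\qquad P_e^-=\Big(\sum_y|J_2(y,e)|\nu_y\Big)\oplus w_e(\nabla_eb_\phi)^2,\qquad N_e=\Big(\sum_yJ_1(y,e)\nu_y\Big)\oplus0.$$
We have $\sum_e\nu_e=\Lambda\preceq2I$ and $\mathcal E_{\widehat G}(b_\phi)=B(\phi)+q\|b_\phi-H\phi\|^2$. Put $K_e=\big(\sum_y|J_1(y,e)|^{3/2}\nu_y\big)\oplus0$. Lemma 11 and (20) give
$$\sum_e\langle\bar Y,P_e^++P_e^-\rangle\le C,\qquad \sum_e\langle Y,K_e\rangle\le2\epsilon.$$
So some edge $e$ satisfies
$$\langle\bar Y,P_e^++P_e^-\rangle\le C/M,\qquad \beta:=\langle Y,K_e\rangle\le C\epsilon/M.\tag{21}$$

The terms $P_e^\pm$ are controlled by (5). For $N_e$ we use two standard facts about positive semidefinite matrices $P,P'$:

- Hansen's inequality [9]: $O^TP^{1/3}O\preceq(O^TPO)^{1/3}$ whenever $\|O\|\le1$.
- Cordes's inequality [15]: $\|P^{1/3}P'^{1/3}\|\le\|PP'\|^{1/3}$.

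Stack the matrices $\nu_y^{1/2}\oplus0$ into one matrix $O$, so that $O^TO\preceq4I$. Then $N_e=O^TDO$ and $K_e=O^T|D|^{3/2}O$, where $D$ is diagonal with entries $J_1(y,e)$. The two inequalities give
$$\big\||D|^{1/4}OY^{1/6}\big\|^2\le4\big\|Y^{1/6}K_e^{1/3}Y^{1/6}\big\|\le4\big\|Y^{1/2}K_eY^{1/2}\big\|^{1/3}\le4\beta^{1/3}.$$
We also have $\|D\|\le1$, $\||D|^{3/4}OY^{1/2}\|_F^2=\beta$ and $Z^{-1}=\epsilon^{-1}(nY/2)^{1/3}$. Therefore
$$\|Z^{-1/2}N_eZ^{-1/2}\|\le\frac{4(n\beta)^{1/3}}\epsilon,\qquad \|Z^{-1/2}N_eY^{1/2}\|_F^2\le\frac{4n^{1/3}\beta^{4/3}}\epsilon.\tag{22}$$

If $C_*$ is large, (5), (21) and (22) show that (4) applies to both outcomes $\xi A_e$. The linear terms have mean zero. So the expected increase of $\Psi$ is at most
$$a_M=C\Big(\frac n{\epsilon M^2}+\frac{(n\epsilon)^{1/3}}{M^{4/3}}\Big).$$
Increasing $C_*$ if necessary, we have $6\sum_{j>M_*}a_j\le\epsilon$.

**Termination.** Consider
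$$\Psi'=\Psi+6\sum_{M_*<j\le M}a_j.$$
Initially $\Psi'\le8\epsilon$. The edge disappears with probability at least $1/3$, so the expected change of $\Psi'$ is at most $a_M-2a_M$. Choose an outcome that decreases $\Psi'$ by at least $a_M$, and repeat.

The bound $0\le\Psi\le\Psi'\le8\epsilon$ persists. The number of edges never increases, so the decrements are bounded away from zero. The process therefore stops, in a state with at most $M_*$ edges that satisfies (17). ∎
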